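\documentclass[reqno,12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\oV}{\overline{V}}
\newcommand{\Err}{\mathrm{Err}_N}
\newcommand{\Copt}{C_{\mathrm{opt}}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title[The Mean-Field Constant of ProxiCBO]{The Mean-Field Constant of ProxiCBO: Sharp Worst-Case Growth for Composite Objectives of Quadratic Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The known bound on the mean-field error of ProxiCBO, a consensus-based method for composite optimization, is doubly exponential in the initial moments. We remove one exponential and show that, for objectives of quadratic growth, the resulting exponent is optimal. Fix a time horizon, let $\alpha\ge1$ be the inverse temperature, and let the initial law have fourth moment at most $R^4$, with $R\ge1$. For polynomially coercive objectives whose slope grows at most like $|v|^s$, the mean-square error with $N$ particles is at most $\exp(C\alpha^2R^{2s+2})/N$, uniformly in the dimension. For $s=1$, in every dimension at least three, we construct an objective and four-point initial laws for which the error remains of order $R^2$ when $N$ is as large as $\exp(c\alpha^2R^4)$. The cause is an instability of sparse particles lying on a kink of the regularizer. Without the regularizer, in fixed dimension, the exponent is at most $C(\alpha R^2)^{7/4}$.
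\end{abstract}
\maketitle

\section{Introduction}
We study the accuracy of the mean-field description of a particle method for the \textit{composite optimization} problem
\begin{gather}\label{obj}
\min_{v\in\R^d}\left\{\CE(v):=f(v)+g(v)\right\},
\end{gather}
in which the loss $f$ has a Lipschitz gradient and the regularizer $g$ is convex.

Zhang, Ma, Kitichotkul, Rapp and Boufounos~\cite{proxi} introduced \textit{ProxiCBO} for~\eqref{obj}. It adds a proximal-gradient drift and a corresponding noise to consensus-based optimization (CBO). Their convergence proof compares $N$ interacting particles with the mean-field limit and bounds the mean-square discrepancy by $C_{\rm mean}/N$. The number of particles that their theorem requires is proportional to $C_{\rm mean}$.

They track this constant and find it to be doubly exponential in the initial moments, and hence typically in the dimension. One exponential comes from Gr\"onwall's inequality. The other comes from the Wasserstein stability estimate for the consensus point, where it is unavoidable~\cite[Proposition~B.1 and Remark~3]{proxi}. This leaves open how large the constant of the dynamics itself can be. We answer the question for objectives of quadratic growth.

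\subsection{Contributions}
Fix the time horizon and the drift and noise parameters. Let $\alpha\ge1$ be the inverse temperature, and let $R\ge 1$ be the size of the initial law, measured by its fourth moment.
\begin{itemize}
\item For the coercive objectives of~\cite{proxi}, whose slope is $O(1+|v|^s)$, we bound the mean-field constant by $\exp(C\alpha^2R^{2s+2})$.
\item For quadratic growth, where $s=1$, we prove the matching lower bound $\exp(c\alpha^2R^4)$ in every dimension $d\ge3$. When $R\asymp\sqrt d$ and $\alpha$ is fixed, the worst-case constant is therefore $\exp(\Theta(d^2))$.
\item For every $\epsilon>0$, we give one planar objective and one initial law, satisfying the hypotheses of the convergence theorem of~\cite{proxi}, whose constant exceeds $\exp(c\alpha^{2-\epsilon})$ for all large $\alpha$.
\item For quadratic growth and $g=0$, in fixed dimension, we bound the constant by $\exp(C(\alpha R^2)^{7/4})$. The worst case of ProxiCBO thus requires the regularizer.
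\end{itemize}

\subsection{Related Work}
CBO originates in~\cite{cbo1,cbo2}. Its anisotropic noise is due to~\cite{highdim}, and the gradient drift and noise that ProxiCBO generalizes appear in~\cite{memory}.

A mean-field estimate of order $1/N$, conditional on an event of high probability, was proved in~\cite{FKR}, and the conditioning was removed in~\cite{GHV}. The closest result to ours is~\cite[Theorem~3.5]{proxi}, which extends the argument of~\cite{GHV} and makes its constant explicit. The same approach treats time-discrete CBO~\cite{strong} and variants with constant diffusion~\cite{haug}. For bounded Lipschitz objectives and noise exponentially small in $\alpha$, the estimate holds uniformly in time~\cite{GHKV}. A kinetic counterpart, with a discussion of the sharpness of the rate in $N$, is given in~\cite{HHK}. The mean-field constant is often described as exponential in $\alpha$; see for instance~\cite[Theorem~1.2]{structure}. Our examples show that, for the continuous-time dynamics, this cannot be read as $e^{O(\alpha)}$. We know of no earlier bound for general coercive objectives with a polynomial exponent, and of no earlier superexponential lower bound.

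Several of our tools are borrowed. We use synchronous coupling~\cite{sznitman} and localize by empirical moments as in~\cite{FKR,GHV}. Weighted coupling distances are familiar from ergodic theory~\cite{HMS}. Our weight is the Gibbs weight of the algorithm, regularized by sup-convolution~\cite{LL}.

\subsection{Organization}
Section~\ref{sec:method} describes the dynamics and the objectives behind our examples. Section~\ref{sec:theory} states the results and derives the main theorem from its ingredients. The appendices contain the remaining proofs.

\subsection{Notations}
We write $|\cdot|$ for the Euclidean and Frobenius norms, $B_r$ for the closed ball of radius $r$ about the origin, and $\mathbf e_k$ for the coordinate vectors. Positive and negative parts $x_\pm$ are taken entrywise, and $D(v)=\operatorname{diag}(v)$. For quantities $X^1,\dots,X^N$ attached to the particles, $\av{X}=N^{-1}\sum_iX^i$, and $\av{X}_I$ is the average over an index set $I$. BDG stands for the Burkholder--Davis--Gundy inequality.

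\section{Methodology}\label{sec:method}
\subsection{Continuous-time Dynamics}
Fix $T,\lambda_1,\lambda_2,\sigma_1,\sigma_2,\mu>0$. We impose no relation among these parameters. Adding a constant to $\CE$ does not affect the dynamics, so we assume $\min\CE=0$. The Gibbs weight, the consensus point and the proximal-gradient field are
\[
w=e^{-\alpha\CE},\qquad v_\alpha(\rho)=\frac{\int v\,w\,d\rho}{\int w\,d\rho},\qquad G(v)=\frac{v-\prox_{\mu g}(v-\mu\nabla f(v))}{\mu},
\]
where $\prox_{\mu g}(y)$ minimizes $g+|\cdot-y|^2/(2\mu)$. Set
\[
b(v,z)=-\lambda_1(v-z)-\lambda_2G(v),\qquad \Sigma(v,z)=\big(\sigma_1D(v-z),\ \sigma_2D(G(v))\big).
\]
Let $V_0^i=\oV_0^i$ be independent with law $\rho_0$. Let $B^i=(B^{i,1},B^{i,2})$ be independent Brownian motions in $\R^{2d}$, independent of the initial positions. ProxiCBO and its coupled mean-field copies solve
\begin{align}
dV^i_t&=b(V^i_t,u_t)\,dt+\Sigma(V^i_t,u_t)\,dB^i_t,& u_t&=v_\alpha\Big(\frac1N\sum_j\delta_{V^j_t}\Big),\label{dyn}\\
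d\oV^i_t&=b(\oV^i_t,m_t)\,dt+\Sigma(\oV^i_t,m_t)\,dB^i_t,& m_t&=v_\alpha\big(\operatorname{Law}(\oV^i_t)\big).\label{mf}
\end{align}
Under Assumption~\ref{assump}(ii)--(iv) below and with finite initial fourth moments, \eqref{dyn} has a unique strong solution, and~\eqref{mf} has a strong solution with $m$ continuous~\cite[Theorems~3.3 and~3.4]{proxi}. Our upper bound applies to any such solution of~\eqref{mf}, so it also implies uniqueness. With $\Delta^i=V^i-\oV^i$, the quantities of interest are
\[
\Err=\E\sup_{t\le T}|\Delta^1_t|^2,\qquad \Copt=\sup_{N\ge1}N\cdot\Err .
\]
Thus $\Copt$ is the least constant for which the estimate of~\cite[Theorem~3.5]{proxi} holds.

\subsection{A Planar Family of Objectives}\label{sec:planar}
Let $h\ge0$ be a radial function on $\R^2$ with Lipschitz gradient, $h(0)=0$, and quadratic growth at infinity. Put
\begin{gather}\label{planar}
\kappa(x)=(x_1)_+(x_2)_+,\qquad g=\kappa+\tfrac12|x|^2,\qquad f=h-\tfrac12|x|^2,
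\end{gather}
so that $\CE=\kappa+h$. The regularizer is convex, since $g(x)=\frac12\|x_+\|_1^2+\frac12|x_-|^2$. Let $\rho_0$ be compactly supported on the two coordinate axes and invariant under the symmetries of the square. We call this the \emph{planar setting}.

If $y$ lies on an axis, then $y/(1+\mu)$ minimizes both $\kappa$ and $\frac12|\cdot|^2+|\cdot-y|^2/(2\mu)$, so it equals $\prox_{\mu g}(y)$. Consequently $G=\nabla h/(1+\mu)$ on the axes. The equation $d\oV=b(\oV,0)\,dt+\Sigma(\oV,0)\,dB$ therefore keeps each particle on its axis and preserves the symmetry of the law. Since $\kappa$ vanishes on the axes, the consensus point of this law is zero. Hence this process solves~\eqref{mf}, with $m\equiv0$.

The finite system behaves differently, for the following informal reason. A sampling error in $u_2$ switches on the vertical noise of the particles on the horizontal axis, and spreads them by about $(\int u_2^2\,dt)^{1/2}$. Those that enter the positive quadrant lose weight. Because of the kink, no other particles gain a compensating amount. So $u_1$ moves by about $\alpha(\int u_2^2\,dt)^{1/2}$, and the same happens with the axes exchanged. This feedback makes $\int|u|^2\,dt$ grow at the exponential rate $\alpha^2$.

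\section{Theoretical Analysis}\label{sec:theory}
\subsection{Constants}
The letters $C,c$ denote positive constants that may depend on $T,\lambda_1,\lambda_2,\sigma_1,\sigma_2,\mu$ and on the constants in Assumption~\ref{assump}. They never depend on $\alpha$, $R$ or $N$. They depend on $d$ only in Proposition~\ref{smooth} and its proof. Throughout, $\alpha,R\ge1$, and
\[
A=\alpha R^{s+1},\qquad K=C_0R^2,\qquad \varepsilon=\exp(-C_1\alpha R^l),
\]
where $C_0,C_1$ are fixed in Appendix~\ref{app:moment}.

\subsection{Main Result}
We work under the hypotheses of~\cite[Theorem~3.1]{proxi} on the objective, in their coercive case $l>0$.

\begin{assumption}\label{assump}
(i) The function $g$ is convex, and $\CE$ attains its minimum $0$ at a single point $v^*$.\\
(ii) $|\CE(x)-\CE(y)|\le L_\CE(1+|x|+|y|)^s|x-y|$ for all $x,y$.\\
(iii) $\nabla f$ is $L_f$-Lipschitz.\\
(iv) $c_l|v|^l-C_l\le\CE(v)\le c_u|v|^l+C_u$ for all $v$, where $c_l>0$ and $0<l\le s+1$.\\
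(v) For some $R_0,\CE_\infty,\eta,\nu>0$, one has $\eta\|v-v^*\|_\infty\le\CE(v)^\nu$ if $\|v-v^*\|_\infty\le R_0$, and $\CE(v)>\CE_\infty$ otherwise.
\end{assumption}

Condition (v) is not used in the upper bounds. We list it because the examples satisfy it.

\begin{theorem}\label{main}
{\rm(a)} Let Assumption~\ref{assump} hold and let $\int|v|^4d\rho_0\le R^4$. Then, for all $N\ge1$,
\[
\Err\le\exp\big(C\alpha^2R^{2s+2}\big)\cdot N^{-1}.
\]
{\rm(b)} For each $d\ge3$ there is an objective that satisfies Assumption~\ref{assump} with $s=1$, $l=2$ and constants independent of $d$, and has the following property. Let $R\in\{1,2,4,\dots\}$, and let $\rho_0$ be uniform on the four points $R(\mathbf e_3\pm\mathbf e_1)$ and $R(\mathbf e_3\pm\mathbf e_2)$. Whenever $N\ge\alpha R^2\ge C$,
\[
\Err\ge cR^2\min\Big\{1,\ \exp\big(c\alpha^2R^4\big)\cdot N^{-1}\Big\}.
\]
\end{theorem}

For quadratic growth, the worst case of $\log\Copt$ is thus of order $\alpha^2R^4$, jointly in $\alpha$ and $R$. Below the corresponding number of particles, the error in (b) is comparable to the squared size of the swarm. Part (a) can be substituted for $C_{\rm mean}$ in the proof of~\cite[Theorem~3.1]{proxi}. With the horizon $T=T^*$ of that theorem and an admissible $\alpha\ge1$, accuracy $\delta$ then needs only $N>4\exp(C\alpha^2R^{2s+2})/\delta$.

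The convergence theorem of~\cite{proxi} also assumes $v^*\in\operatorname{supp}\rho_0$, which fails in (b). Adding this hypothesis does not permit a smaller power of $\alpha$.

\begin{proposition}\label{fixed}
Let $p\ge4$. In~\eqref{planar} take $h(x)=|x|^p/(1+|x|^{p-2})$, and let $\rho_0$ be uniform on $\{x\in B_1:x_1x_2=0\}$. Then Assumption~\ref{assump} holds with $s=1$, $l=2$ and $v^*=0\in\operatorname{supp}\rho_0$, and for all sufficiently large $\alpha$,
\[
\Copt\ge\liminf_{N\to\infty}N\cdot\Err\ge\exp\big(c\,\alpha^{2-6/p}\big).
\]
\end{proposition}

Removing the regularizer does permit a smaller power.

\begin{proposition}\label{smooth}
In Theorem~\ref{main}(a), suppose in addition that $g=0$, $s=1$ and $l=2$. Then $\Copt\le\exp\big(C(\alpha R^2)^{7/4}\big)$, where $C$ may depend on $d$.
\end{proposition}

\begin{remark}
The proofs of Theorem~\ref{main} and Proposition~\ref{fixed} also apply to standard anisotropic CBO, that is, to $\lambda_2=\sigma_2=0$. Part (a) then needs only conditions (ii) and (iv). Proposition~\ref{smooth} uses $\sigma_2>0$.
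\end{remark}

\begin{remark}
We prove sharpness only for $s=1$, $l=2$, and the examples use singular initial laws. We do not optimize the dependence on $T$ or claim that $7/4$ is optimal. The lower bounds limit the mean-field approximation. They do not exclude convergence to $v^*$ with fewer particles by another argument.
\end{remark}

Section~\ref{sec:stab} gives the ingredients for Theorem~\ref{main}(a), and Section~\ref{sec:instab} gives those for (b). Propositions~\ref{fixed} and~\ref{smooth} are proved in Appendices~\ref{app:fixed} and~\ref{app:smooth}.

\subsection{Stability of the Consensus Point}\label{sec:stab}
Assume the hypotheses of Theorem~\ref{main}(a), and put
\[
\xi_t=u_t-m_t,\qquad \tau_0=\inf\{t:\av{|V_t|^2}\ge K\}.
\]
It is enough to control $\xi$ before $\tau_0$.

\begin{lemma}\label{unstop}
For every stopping time $\tau\le\tau_0$,
\[
\Err\le C\,\E\int_0^{\tau\wedge T}|\xi_t|^2dt+CR^2\big(N^{-1}+\P(\tau<\tau_0\wedge T)\big).
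\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:moment}.\end{proof}

A Wasserstein stability estimate for $v_\alpha$ divides by the total weight, which may be exponentially small. We instead weight each coupling error by the Gibbs weights of its two particles. The total weight then cancels from the Gr\"onwall rate.

\begin{theorem}\label{stab}
For all $t\le T$, one has $\E[|\xi_t|^2;\,t<\tau_0]\le e^{CA^2}N^{-1}$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:stab}.\end{proof}

\subsection{Instability Along the Kink}\label{sec:instab}
In the planar setting, define
\[
Q_t=\frac1{\alpha^2N}+\int_0^t|u_{t'}|^2dt',\qquad \varphi(x)=xe^{-\alpha h(x)}.
\]
The next theorem makes the feedback of Section~\ref{sec:planar} precise.

\begin{theorem}\label{instab}
There are constants $c_0,t_0\in(0,1)$ and $C_*$ with the following property. Let $\alpha\ge2$, $r\in(0,1]$ and $\theta=\rho_0([r/2,r]\times\{0\})$. Suppose that $\alpha h\le1$ on $B_{2r}$ and $\theta N\ge C_*\log(\alpha N)$. Then, for each $t\le t_0$, with probability at least $c_0$, either $Q_t\ge c_0r^2$, or both $\av{|\Delta_t|^2}\le C_*Q_t$ and
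\begin{gather}\label{feedback}
|u_t|\ge c_0\,\theta r\min\big\{1,\alpha r\sqrt{Q_t}\big\}-\av{|\varphi(V_t)-\varphi(\oV_t)|}.
\end{gather}
The constants do not depend on $r$ or $\rho_0$.
\end{theorem}

Since $Q$ never decreases, an estimate at each fixed time suffices.

\begin{lemma}\label{growth}
One can choose $t_0$ so that the following also holds. Let $0<t_1\le t_0\wedge T$, $c_1\in(0,1)$ and $\gamma,L>0$. Suppose that for each $t\le t_1$, with probability at least $c_1$, either $Q_t\ge L$ or $|u_t|^2\ge\min\{\gamma Q_t,L\}$. Then, with $t_2=c_1t_1/4$,
\[
\Err\ge c\,c_1\big(\min\{t_2L,\ Q_0e^{\gamma t_2}\}-Q_0\big).
\]
\end{lemma}
\begin{proof}[Proof of Theorem~\ref{instab} and Lemma~\ref{growth}]See Appendix~\ref{app:instab}.\end{proof}

\subsection{Proof of the Main Result}
\begin{proof}[Proof of Theorem~\ref{main}]
Part (a) follows from Theorem~\ref{stab} and Lemma~\ref{unstop} with $\tau=\tau_0$. We turn to (b), where $A=\alpha R^2$.

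\smallskip\noindent\textbf{The objective.}
Let $\chi:[0,\infty]\to[0,1]$ be smooth, equal to $0$ on $[0,9]$ and to $1$ on $[16,\infty]$. Let
\[
\psi(z)=z^2\Big(1-\frac{\ln2}{\pi}\sin(2\pi\log_2|z|)\Big),\qquad\psi(0)=0.
\]
Then $\frac34z^2\le\psi\le\frac54z^2$ and $\psi'$ is Lipschitz. For $R$ a power of two, $\psi(R)=R^2$ and $\psi'(R)=0$. For $v=(x,z,y)\in\R^2\times\R\times\R^{d-3}$, set
\[
H(v)=\psi(z)+|x|^2\chi\Big(\frac{|x|^2}{\psi(z)}\Big)+|y|^2,\qquad g=\kappa(x)+\tfrac12|v|^2,\qquad f=H-\tfrac12|v|^2 .
\]
The middle term of $H$ is read as $|x|^2$ when $z=0$. It is smooth on $\R^3\setminus\{0\}$, and doubling $(x,z)$ multiplies it by four, so its gradient is Lipschitz. Considering separately $|x|^2\le16\psi(z)$ and $|x|^2>16\psi(z)$ gives $c|v|^2\le\CE(v)\le C|v|^2$. Hence Assumption~\ref{assump} holds with $s=1$, $l=2$, $\nu=1/2$ and absolute constants.

\smallskip\noindent\textbf{Reduction to the plane.}
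The last $d-2$ components of $G$ are those of $\nabla H/(1+\mu)$, and they vanish on the plane $\{z=R,\ y=0\}$. On this plane,
\[
\CE(Rx,R,0)=R^2\big(1+\kappa(x)+h(x)\big),\qquad h(x):=|x|^2\chi(|x|^2).
\]
Moreover, $\prox_{\mu g}$ is positively homogeneous. So the map $x\mapsto(Rx,R,0)$ takes the planar solutions of~\eqref{dyn} and~\eqref{mf} with inverse temperature $A$ to the $d$-dimensional solutions with inverse temperature $\alpha$. It multiplies $\Err$ by $R^2$. We may therefore work in the planar setting, with inverse temperature $A$ and $\rho_0$ uniform on $\{\pm\mathbf e_1,\pm\mathbf e_2\}$.

\smallskip\noindent\textbf{The planar estimate.}
For $N\ge A\ge C$, Theorem~\ref{instab} applies with $r=1$ and $\theta=1/4$. The map $\varphi$ is bounded by $C$, is $CA$-Lipschitz, and is the identity on $B_3$. Hence
\[
|\varphi(x)-\varphi(x')|\le C|x-x'|+C\min\{1,A|x-x'|\}\,\mathbf 1_{\{|x'|>2\}} .
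\]
Since $\P(|\oV_t|>2)\le Ct$, the fraction of mean-field particles outside $B_2$ is at most $2Ct/c_0$, except with probability $c_0/2$. When this holds and $\av{|\Delta_t|^2}\le C_*Q_t$, Cauchy--Schwarz gives
\[
\av{|\varphi(V_t)-\varphi(\oV_t)|}\le C\big(\sqrt{Q_t}+A^{-1}+\sqrt t\,\big)\min\{1,A\sqrt{Q_t}\}.
\]
Choose small constants $t_1$ and $L\le c_0^2/64$, and let $A$ be large. For $t\le t_1$ and $Q_t<L$, the last term of~\eqref{feedback} is then at most half of the first, so $|u_t|\ge\frac{c_0}8\min\{1,A\sqrt{Q_t}\}$. Lemma~\ref{growth}, with $c_1=c_0/2$ and $\gamma=c_0^2A^2/64$, yields
\[
\Err\ge c\Big(\min\Big\{c,\frac{e^{cA^2}}{A^2N}\Big\}-\frac1{A^2N}\Big).
\]
For large $A$, this gives the claim after decreasing $c$.
\end{proof}

\appendix
\section*{Appendix}
Appendices~\ref{app:moment}--\ref{app:stab} work under the hypotheses of Theorem~\ref{main}(a). Appendices~\ref{app:instab} and~\ref{app:fixed} concern the planar setting, and Appendix~\ref{app:smooth} treats $g=0$.

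\section{Technical Lemmas on Moment Bounds}\label{app:moment}
The proximal map is non-expansive, so $G$ is Lipschitz. Also $G(v^*)=0$, and $|v^*|\le C$ by (iv). Thus $b$ and $\Sigma$ are $C$-Lipschitz and $|b(v,z)|+|\Sigma(v,z)|\le C(1+|v|+|z|)$. The following is a form of~\cite[Proposition~A.4]{GHV}; we include the proof because we need uniformity in $\alpha$.

\begin{lemma}\label{cons}
Every probability measure $\rho$ satisfies $|v_\alpha(\rho)|^2\le C(1+\int|v|^2d\rho)$.
\end{lemma}
\begin{proof}
The functions $\CE^{2/l}$ and $w$ are oppositely ordered, hence negatively correlated. By Jensen's inequality and (iv),
\[
|v_\alpha(\rho)|^2\le C+C\frac{\int\CE^{2/l}w\,d\rho}{\int w\,d\rho}\le C+C\int\CE^{2/l}d\rho\le C+C\int|v|^2d\rho.\qedhere
\]
\end{proof}

BDG and Gr\"onwall's inequality now give
\begin{gather}
\E\sup_{t\le T}|\oV^i_t|^4\le CR^4,\qquad \sup_{t\le T}|m_t|\le CR,\label{M1}\\
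\E\Big[\Big\langle\sup_{\tau\le t\le T}|V_t|^2\Big\rangle\,\Big|\,\mathcal F_\tau\Big]\le C\big(1+\av{|V_\tau|^2}\big)\label{M2}
\end{gather}
for every stopping time $\tau\le T$. In particular, $\Err\le CR^2$.

Let $Y=\av{\sup_{t\le T}|\oV_t|^2}$, so that $\operatorname{Var}Y\le CR^4/N$. Fix $C_0\ge1$ such that $K\ge8\E Y$. A probability measure with second moment at most $K$ gives mass at least $1/2$ to $B_{\sqrt{2K}}$. We can therefore fix $C_1$ such that
\begin{gather}\label{good}
\int|v|^2d\rho\le K\quad\Longrightarrow\quad\int w\,d\rho\ge\varepsilon\ \text{ and }\ |v_\alpha(\rho)|\le CR .
\end{gather}

\begin{proof}[Proof of Lemma~\ref{unstop}]
Let $J=\E\int_0^{\tau\wedge T}|\xi_t|^2dt$. By BDG and Gr\"onwall's inequality, $\E\av{\sup_{t\le\tau\wedge T}|\Delta_t|^2}\le CJ$. Put
\[
X=\av{|\Delta_{\tau\wedge T}|^2}+(Y-K/4)_+ .
\]
Since $(Y-K/4)_+\le8(Y-\E Y)^2/K$, we have $\E X\le CJ+CR^2/N$. On $\{\tau<T\}$ we have $Y\le X+K/4$ and $\av{|V_\tau|^2}\le2X+K/2$. Hence~\eqref{M2} gives
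\[
\E\Big[\Big\langle\sup_{\tau\le t\le T}|\Delta_t|^2\Big\rangle;\ \tau<T\Big]\le C\,\E X+CK\,\P(\tau<T).
\]
On $\{\tau=\tau_0<T\}$, the bound on $\av{|V_\tau|^2}$ forces $X\ge K/4$. Thus $K\,\P(\tau<T)\le4\E X+K\,\P(\tau<\tau_0\wedge T)$. Exchangeability of the particles completes the proof.
\end{proof}

\section{Technical Lemma for the Gibbs Weight}\label{app:weight}
Write $\phi_z(v)=(v-z)w(v)$.

\begin{lemma}\label{weight}
{\rm(i)} For each $j\ge0$ there is $C(j)$ with $(R+|v|)^jw(v)\le C(j)R^j(w(v)+\varepsilon)$.

{\rm(ii)} If $|z|\le CR$, then $|\phi_z(x)-\phi_z(y)|\le C'A\,(w(x)+w(y)+\varepsilon)\,|x-y|$.

{\rm(iii)} There is a smooth function $\omega$ with $c(w+\varepsilon)\le\omega\le C(w+\varepsilon)$ and
\[
(R+|v|)\,|\nabla\omega|\le CA\,\omega,\qquad (R+|v|)^2\,\nabla^2\omega\preceq CA^2\omega\,I_d .
\]
\end{lemma}
\begin{proof}
Choose $C_2\ge1$ such that $\CE(v)\ge C_1R^l+c_l|v|^l/2$ outside $B_{C_2R}$. There $w(v)\le\varepsilon e^{-c_l|v|^l/2}$, which gives (i). Inside this ball (i) is immediate.

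For (ii), we may assume $w(y)\le w(x)$. Write
\begin{gather}\label{split}
\phi_z(x)-\phi_z(y)=(x-z)\big(w(x)-w(y)\big)+(x-y)w(y).
\end{gather}
Considering separately $|x-y|\le1$ and $|x-y|>1$, we find
\[
w(x)-w(y)\le w(x)\min\{1,\alpha(\CE(y)-\CE(x))\}\le C\alpha(1+|x|)^sw(x)|x-y| .
\]
Now apply (i) with $j=s+1$.

For (iii), let $F=\min\{\alpha\CE,C_1\alpha R^l\}$, so that $e^{-F}=\max\{w,\varepsilon\}$. This function equals its maximum outside $B_{C_2R}$, and it is globally $a$-Lipschitz with $a=C\alpha R^s\ge1$. Define
\[
F^\sharp(v)=\sup_y\{F(y)-a^2|v-y|^2\}.
\]
Then $F\le F^\sharp\le F+1/4$, the function $F^\sharp$ is $a$-Lipschitz, and $F^\sharp+a^2|v|^2$ is convex. Also $F^\sharp$ is constant outside $B_{C_2R}$. Let $\widetilde F$ be its convolution with a smooth probability density supported in $B_{1/a}$. Then
\[
|\widetilde F-F|\le5/4,\qquad|\nabla\widetilde F|\le a,\qquad\nabla^2\widetilde F\succeq-2a^2I_d .
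\]
So $\omega=e^{-\widetilde F}$ satisfies $|\nabla\omega|\le a\omega$ and $\nabla^2\omega\preceq3a^2\omega I_d$, and it is constant outside $B_{C_2R+1}$.
\end{proof}

\section{Proof of Theorem~\ref{stab}}\label{app:stab}
\begin{proof}
For $q\ge2$, define
\[
W^i=\omega(V^i)+\omega(\oV^i),\qquad S_q=\av{W|\Delta|^q}.
\]
We need only $q=2$ here; larger $q$ is used in Appendix~\ref{app:smooth}. All pathwise estimates below are for $t<\tau_0\wedge T$.

\smallskip\noindent\textbf{Evolution of $S_q$.}
Let $X$ be $V^i$ or $\oV^i$. By~\eqref{M1} and~\eqref{good}, its drift and diffusion coefficients have norm at most $C(R+|X|)$. Those of $\Delta=\Delta^i$ have norm at most $C(|\Delta|+|\xi|)$. By It\^o's formula and Lemma~\ref{weight}(iii), the drift of $\omega(X)|\Delta|^q$ is at most
\[
C\omega(X)\Big(A^2|\Delta|^q+Aq|\Delta|^{q-1}(|\Delta|+|\xi|)+q^2|\Delta|^{q-2}(|\Delta|+|\xi|)^2\Big).
\]
The middle term is the cross-variation. Young's inequality and averaging give
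\begin{gather}\label{ito}
\text{drift of }S_q\ \le\ C(A^2+q^2)S_q+Cq^2\av{W|\Delta|^{q-2}}|\xi|^2 .
\end{gather}

\smallskip\noindent\textbf{Upper bound on $\av{W}|\xi|^2$.}
Set $Z=\av{w(V)}$, $\overline Z=\av{w(\oV)}$ and $\zeta=\av{\phi_m(\oV)}$. The terms of $\zeta_t$ are independent and centered, so $\E|\zeta_t|^2\le CR^2/N$. We have $\av{\phi_m(V)}=Z\xi$, $\av{\phi_u(V)}=0$ and $\av{\phi_u(\oV)}=\zeta-\overline Z\xi$. Therefore
\begin{gather}\label{identity}
(Z+\overline Z)\,\xi=2\zeta+\av{\phi_m(V)-\phi_m(\oV)}+\av{\phi_u(V)-\phi_u(\oV)} .
\end{gather}
By~\eqref{good}, $Z\ge\varepsilon$, so $Z+\overline Z$ is comparable to $\av W$. Lemma~\ref{weight}(ii) gives $\av W|\xi|\le CA\av{W|\Delta|}+C|\zeta|$. By Cauchy--Schwarz and $\av W\ge c\varepsilon$,
\begin{gather}\label{close}
\av W|\xi|^2\le CA^2S_2+C\varepsilon^{-1}|\zeta|^2 .
\end{gather}

\smallskip\noindent\textbf{Conclusion.}
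By~\eqref{ito} and~\eqref{close}, the drift of $S_2$ is at most $CA^2S_2+C\varepsilon^{-1}|\zeta|^2$. Since $S_2(0)=0$, localization and Gr\"onwall's inequality give
\[
\E S_2(t\wedge\tau_0)\le CR^2\varepsilon^{-1}e^{CA^2}N^{-1}.
\]
Insert this in~\eqref{close} and use $\av W\ge c\varepsilon$ once more. The result follows because $R\le A$ and $\varepsilon^{-1}\le e^{C_1A}$.
\end{proof}

\section{Proofs of Theorem~\ref{instab} and Lemma~\ref{growth}}\label{app:instab}
Since $m\equiv0$, we can decompose
\[
\Delta^i=M^i+\Gamma^i,\qquad M^i_t=-\sigma_1\int_0^tD(u)\,dB^{i,1}.
\]
The remainder $\Gamma^i$ has drift bounded by $C(|\Delta^i|+|u|)$ and diffusion coefficient bounded by $C|\Delta^i|$.

We use Knight's theorem~\cite[Chapter~V, \S1]{RY}. It states that continuous local martingales $X^1,\dots,X^n$ that start at zero and have vanishing cross-variations can be written as $X^i_t=\beta^i([X^i]_t)$. Here $\beta^1,\dots,\beta^n$ are independent standard Brownian motions on an extension of the probability space.

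\begin{proof}[Proof of Theorem~\ref{instab}]
For $k\in\{1,2\}$, let
\[
\Lambda_k=\av{\varphi_k(V_t)\big(1-e^{-\alpha\kappa(V_t)}\big)},\qquad\zeta_k=\av{\varphi_k(\oV_t)} .
\]
Every term of $\Lambda_k$ is nonnegative, because $\kappa$ vanishes outside the positive quadrant. Since $\av{w(V_t)}u_{k,t}=\av{\varphi_k(V_t)}-\Lambda_k$ and $w\le1$,
\begin{gather}\label{signed}
|u_t|\ge\Lambda_k-\zeta_k-\av{|\varphi(V_t)-\varphi(\oV_t)|} .
\end{gather}
We bound $\Lambda_k$ and $-\zeta_k$ from below.

Call an event \emph{negligible} if its probability is at most $C(t_0)\log(\alpha N)/(\theta N)$. Other constants $C$ in Steps 1--3 do not depend on $t_0$ or $c_0$. We discard a fixed number of negligible events, and choose $C_*$ last so that their total probability is below $1/500$.

Let $I_k=\{i:V^i_0\in[r/2,r]\,\mathbf e_k\}$. By Chebyshev's inequality, $|I_1|,|I_2|\ge\theta N/2$ outside a negligible event. In Steps 1--3 we condition on such initial positions.

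\smallskip\noindent\textbf{Step 1: the remainder is small.}
We claim that, outside a negligible event, if $t\le t_0$ and $Q_t<1$, then
\begin{gather}\label{remainder}
\av{|\Delta_t|^2}_I\le CQ_t,\qquad\av{|\Gamma_t|^2}_I\le Ct_0Q_t
\end{gather}
for each of $I=I_1,\ I_2,\ \{1,\dots,N\}$.

Fix a level $\ell>Q_0$ and stop all processes at $t_0\wedge\inf\{t:Q_t\ge\ell\}$. Up to this time $\int|u|^2\le\ell$, so BDG and Gr\"onwall's inequality give $\E\sup(|\Delta^i|^4+|\Gamma^i|^4)\le C\ell^2$. The martingale parts of $|\Delta^i|^2$ and $|\Gamma^i|^2$ therefore have expected quadratic variation at most
\[
C\,\E\int\big(|\Delta^i|^2+|\Gamma^i|^2\big)\big(|\Delta^i|^2+|u|^2\big)\le C\ell^2 .
\]
They are orthogonal for different $i$. By Doob's inequality, their averages over $I$ stay in $[-t_0\ell,t_0\ell]$, except with probability $C/(t_0^2|I|)$.

When they do, It\^o's formula gives $\av{|\Delta_t|^2}_I\le C\int_0^t\av{|\Delta|^2}_I+C\ell$, and hence $\av{|\Delta|^2}_I\le C\ell$. For $y=\sup\av{|\Gamma|^2}_I^{1/2}$, it then gives
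\[
y^2\le Cy\int\big(\sqrt\ell+|u|\big)+Ct_0\ell\le Cy\sqrt{t_0\ell}+Ct_0\ell ,
\]
so $y^2\le Ct_0\ell$. Take a union bound over the $O(\log(\alpha N))$ levels $\ell=2^jQ_0\le2$, $j\ge1$. The level with $\ell/2\le Q_t<\ell$ yields~\eqref{remainder}.

\smallskip\noindent\textbf{Step 2: transverse spreading.}
Let $k'=3-k$ and $Q^{k'}_t=\int_0^tu_{k'}^2$. By Knight's theorem, $M^i_{k',t}=\sigma_1\beta^i(Q^{k'}_t)$ for $i\in I_k$, with independent Brownian motions $\beta^i$. By scaling,
\[
p_0=\P\big(\beta^i(y)\ge\sqrt y\text{ for all }y\in[\ell,2\ell]\big)>0
\]
does not depend on $\ell$. Cover $[Q_0/2,1]$ by $O(\log(\alpha N))$ such intervals, and apply Chebyshev's inequality on each. Outside a negligible event, the following holds for both $k$: whenever $Q^{k'}_t\in[Q_0/2,1]$, at least $p_0|I_k|/2$ indices $i\in I_k$ satisfy $M^i_{k',t}\ge\sigma_1(Q^{k'}_t)^{1/2}$. This event covers every value of the clock $Q^{k'}_t$ in that range, so the clock need not be independent of the $\beta^i$.

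\smallskip\noindent\textbf{Step 3: lower bound on $\Lambda_k$.}
Fix $t\le t_0$. Since $G(0)=0$, we have $\E|\oV^i_t-V^i_0|^2\le Ct_0r^2$ for $i\in I_k$. The mean-field particles are independent. So, for small $t_0$ and outside a negligible event,
\begin{gather}\label{stay}
\#\{i\in I_k:|\oV^i_t-V^i_0|>r/8\}\le p_0|I_k|/10,\qquad k=1,2 .
\end{gather}

Suppose $2Q_0\le Q_t<c_0r^2$. Choose $k$ with $Q^{k'}_t\ge(Q_t-Q_0)/2\ge Q_t/4$. By~\eqref{remainder}, the fraction of $I_k$ with $|\Gamma^i_t|>\sigma_1\sqrt{Q_t}/4$ is at most $Ct_0$, and the fraction with $|\Delta^i_t|>r/8$ is at most $Cc_0$. Take $t_0,c_0$ so small that both are at most $p_0/10$.

Remove these indices, and those in~\eqref{stay}, from the ones found in Step 2. At least $p_0\theta N/10$ remain. Since $\oV^i_{k',t}=0$ for $i\in I_k$, each of them satisfies
\[
|V^i_t|\le2r,\qquad V^i_{k,t}\ge r/4,\qquad V^i_{k',t}\ge\sigma_1\sqrt{Q_t}/4 .
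\]
As $\alpha h\le1$ on $B_{2r}$, we obtain
\begin{gather}\label{gain}
\Lambda_k\ge\frac{p_0\theta}{10}\cdot\frac r{4e}\Big(1-e^{-\alpha\sigma_1r\sqrt{Q_t}/16}\Big)\ge c\,\theta r\min\{1,\alpha r\sqrt{Q_t}\}.
\end{gather}

\smallskip\noindent\textbf{Step 4: the sampling error.}
We drop the conditioning on the initial positions, and condition instead on the unordered pairs $\{\oV^i_t,-\oV^i_t\}$. The signs are then independent and uniform. Since the particles lie on the axes and $\varphi$ is odd, $\zeta_1$ and $\zeta_2$ are Rademacher sums over disjoint sets of indices. Their conditional variances are $\varsigma_k^2=N^{-2}\sum_i\varphi_k(\oV^i_t)^2$. By~\eqref{stay}, both are at least $c\,\theta r^2/N$ with probability at least $1/2$.

A Rademacher sum with variance $\varsigma^2$ has fourth moment at most $3\varsigma^4$. By the Paley--Zygmund inequality and symmetry, it is at most $-\varsigma/2$ with probability at least $3/32$. Hence
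\begin{gather}\label{seed}
\P\Big(\zeta_1,\zeta_2\le-cr\sqrt{\theta/N}\Big)\ge\tfrac12\big(\tfrac3{32}\big)^2>\tfrac1{250}.
\end{gather}

With probability at least $1/500$, the event in~\eqref{seed} occurs and no discarded event does. Suppose in addition that $Q_t<c_0r^2$. The bound on $\av{|\Delta_t|^2}$ is~\eqref{remainder}. If $Q_t\ge2Q_0$, then~\eqref{feedback} follows from~\eqref{signed}, \eqref{gain} and $\zeta_k\le0$. If $Q_t<2Q_0$, it follows from~\eqref{signed}, $\Lambda_k\ge0$ and
\[
\theta\alpha r^2\sqrt{Q_t}\le\sqrt2\,\theta r^2/\sqrt N\le\sqrt2\,r\sqrt{\theta/N}\le-C\zeta_k .
\]
Decreasing $c_0$ if necessary completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{growth}]
Let $\mathcal T$ be the random set of times $t\le t_1$ at which the stated alternative holds. By Fubini's theorem its expected length is at least $c_1t_1$. So its length is at least $2t_2$ with probability at least $c_1/2$.

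On this event there are three possibilities. Either $Q_{t_1}\ge L$, or $(\log Q)'\ge\gamma$ on a set of length $t_2$, or $Q'\ge L$ on a set of length $t_2$. Since $Q$ is nondecreasing and $t_2\le1$, each gives $Q_{t_1}\ge\min\{t_2L,Q_0e^{\gamma t_2}\}$.

Finally, It\^o's isometry and the bounds on the coefficients of $\Gamma^1$ give
\[
\sigma_1^2\,\E(Q_{t_1}-Q_0)=\E|M^1_{t_1}|^2\le2\E|\Delta^1_{t_1}|^2+2\E|\Gamma^1_{t_1}|^2\le C\,\Err+Ct_0\,\E(Q_{t_1}-Q_0).
\]
The left side is finite by the moment bounds. For small $t_0$ it absorbs the last term, and the lemma follows.
\end{proof}

\section{Proof of Proposition~\ref{fixed}}\label{app:fixed}
\begin{proof}
The function $h$ has bounded Hessian and is comparable to $\min\{|x|^p,|x|^2\}$. So Assumption~\ref{assump} holds with $\nu=1/p$.

Take $r=\frac12\alpha^{-1/p}$. Then $\alpha h\le1$ on $B_{2r}$ and $\theta=r/8$, so Theorem~\ref{instab} applies for all large $N$. Since $|x||\nabla h|\le ph$, the derivative of $\varphi$ has operator norm at most $(1+p\alpha h)e^{-\alpha h}\le1+p$. The last term of~\eqref{feedback} is therefore at most $C\sqrt{Q_t}$ whenever $\av{|\Delta_t|^2}\le C_*Q_t$.

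Let $L=\alpha^{-2}$, which is below $c_0r^2$ for large $\alpha$. If $Q_t<L$, the first term of~\eqref{feedback} equals $c\,\alpha^{1-3/p}\sqrt{Q_t}$. For large $\alpha$ it is at least twice the last term. Lemma~\ref{growth}, with $\gamma=c\,\alpha^{2-6/p}$, $c_1=c_0$ and $t_1=t_0\wedge T$, gives
\[
\liminf_{N\to\infty}N\cdot\Err\ge c\,\alpha^{-2}\big(e^{\gamma t_2}-1\big).
\]
This proves the claim for large $\alpha$.
\end{proof}

\section{Proof of Proposition~\ref{smooth}}\label{app:smooth}
\begin{proof}
Here $\CE=f$, $G=\nabla f$ and $A=\alpha R^2$. Since $\Err\le CR^2$, we may assume $N\ge A^2/\varepsilon$. Let
\[
\tau_1=\tau_0\wedge\inf\{t:\av{|\oV_t|^2}\ge K\}.
\]
Then $\P(\tau_1<\tau_0\wedge T)\le\P(Y\ge K)\le C/N$.

For $X\in\{V,\oV\}$, write $Z_X=\av{w(X)}$ and $\pi_X(F)=\av{w(X)F(X)}/Z_X$. Before $\tau_1$ we have $\varepsilon\le Z_X\le1$, so Lemma~\ref{weight}(i) gives $\pi_X((R+|v|)^j)\le CR^j$ for $j\le4$. Define
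\[
P_t=A+\sum_{X\in\{V,\oV\}}\alpha^2\,\pi_X\big((R+|v|)^2|\nabla f|^2\big).
\]
Then $P_t\le CA^2$ before $\tau_1$. We first show that its time integral is much smaller.

\smallskip\noindent\textbf{Upper bound on $\int P_t\,dt$.}
As in~\cite{cbo2}, we apply It\^o's formula to the Gibbs weight. The gradient noise gives
\[
|\Sigma^\top\nabla f|^2\ge\sigma_2^2\sum_k(\partial_kf)^4\ge\sigma_2^2|\nabla f|^4/d .
\]
Hence, before $\tau_1$,
\[
dw(X^i)\ge w(X^i)\big(c\alpha^2|\nabla f|^4-C\alpha(R+|X^i|)^2\big)\,dt-\alpha w(X^i)\nabla f^\top\Sigma\,dB^i .
\]
When $f$ is not $C^2$, mollify it in the weight and pass to the limit. This is valid because the Hessian enters only through its bound $L_f$, while the gradients converge uniformly. It follows that
\[
d\log Z_X\ge\big(c\alpha^2\pi_X(|\nabla f|^4)-CA\big)\,dt+d\mathcal M-\tfrac12\,d[\mathcal M],
\]
where $\mathcal M$ is a martingale with $[\mathcal M]\le CA^2/(N\varepsilon)\le C$ up to time $\tau_1\wedge T$.

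By Doob's inequality, $\sup|\mathcal M|\le1$ except with probability $CA^2/(N\varepsilon)$. Since $\log Z_X\in[-C_1A,0]$, in that case $\int_0^{\tau_1\wedge T}\alpha^2\pi_X(|\nabla f|^4)\,dt\le CA$. Cauchy--Schwarz gives
\[
P_t\le A+CA\sum_X\big(\alpha^2\pi_X(|\nabla f|^4)\big)^{1/2},
\]
and therefore $\int_0^{\tau_1\wedge T}P_t\,dt<C_3A^{3/2}$ for a suitable constant $C_3$. Thus the stopping time
\[
\tau=\tau_1\wedge\inf\Big\{t:\int_0^tP\ge C_3A^{3/2}\Big\}
\]
satisfies $\P(\tau<\tau_0\wedge T)\le e^{CA}/N$.

\smallskip\noindent\textbf{A sharper stability estimate.}
If $w(y)\le w(x)$, then
\begin{align*}
w(x)-w(y)&\le w(x)\min\big\{1,\ \alpha|\nabla f(x)||x-y|+\alpha L_f|x-y|^2\big\}\\
&\le Cw(x)\big(\alpha|\nabla f(x)|+\sqrt\alpha\big)|x-y| .
\end{align*}
Use this in~\eqref{split} and~\eqref{identity}. The Cauchy--Schwarz and Jensen inequalities give, before $\tau$,
\begin{gather}\label{close2}
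|\xi|^2\le CP\,\frac{S_2}{\av W}+\frac{C|\zeta|^2}{\varepsilon^2}\le CP\Big(\frac{S_q}{\av W}\Big)^{2/q}+\frac{C|\zeta|^2}{\varepsilon^2}.
\end{gather}
By H\"older's inequality, $\av{W|\Delta|^{q-2}}\le S_q^{1-2/q}\av W^{2/q}$, and $\av W\le C$. So~\eqref{ito} bounds the drift of $S_q$ by
\[
C(A^2+q^2P)S_q+Cq^2\varepsilon^{-2}S_q^{1-2/q}|\zeta|^2 .
\]

\smallskip\noindent\textbf{Conclusion.}
For $\delta>0$, let $U=(S_q+\delta)^{2/q}$. By concavity, its drift is at most
\[
C(A^2/q+qP)\,U+Cq\,\varepsilon^{-2}|\zeta|^2 .
\]
Choose $q=2A^{1/4}$. Then $\int_0^{\tau\wedge T}(A^2/q+qP)\,dt\le CA^{7/4}$ on every path. Multiply $U$ by the integrating factor $\exp(-C\int_0^t(A^2/q+qP))$, localize, take expectations, and let $\delta\to0$. This gives
\[
\E\,S_q^{2/q}(t\wedge\tau)\le e^{CA^{7/4}}N^{-1}.
\]
By~\eqref{close2}, $P\le CA^2$ and $\av W\ge c\varepsilon$, a bound of the same form holds for $\E[|\xi_t|^2;\,t<\tau]$. Lemma~\ref{unstop} completes the proof.
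\end{proof}

\end{document}
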